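# Precisely Publishable Privacy Is Local Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a private mechanism can tell each individual the privacy loss she actually incurred, once the loss caused by telling her is included. The quantity to be reported is the log-likelihood ratio underlying *ex-post* per-instance differential privacy (pDP). Locally private protocols report it exactly. We prove a converse: on i.i.d. data, every mechanism that reports it exactly can be simulated by a local protocol with polynomially many individuals. For reports with error $\eta$, we determine the optimal error of mean estimation and linear optimization up to universal constants. It is the better of two rates: that of a local protocol, and that of a central mechanism with privacy parameter $\eta$ that reports nothing.

## 1 Introduction

People who contribute data to a learning algorithm may reasonably ask what its output revealed about them. Differential privacy (DP) (Dwork et al., 2006) answers with a single bound that covers every person, dataset and output. The loss realized in a given run can be much smaller.

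Redberg and Wang (2021) formalized this realized loss as *ex-post* per-instance DP. They showed that disclosing it exactly can destroy the privacy of the Gaussian mechanism, and they designed a private *privacy report* for objective perturbation. Their report is a public function that each individual evaluates on her own record.

A data-dependent report is a second release, with a privacy loss of its own. To avoid an endless sequence of reports, Redberg and Wang cover this second loss by a dataset-independent upper bound. The individual thus gets an accurate account of only a part of what was published. Could a better design close the loop, and give an accurate account of *everything* published, the account included?

There are two easy ways to do this. In a locally private protocol, each individual can compute her loss from the transcript. Alternatively, the curator can add so much noise that every loss is below the required precision $\eta$, and report zero. Our results show that these two options are essentially optimal.

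- We introduce *self-reporting* mechanisms, whose output determines each individual's total signed loss to within $\eta$, given her record.
- We simulate every exactly self-reporting mechanism by a local protocol. With report error $\eta$ on $n$ individuals, failure probabilities grow by a factor $e^{O(n\eta)}$, and the exponent is tight up to a constant.
- We find the minimax error of self-reporting mean estimation and linear optimization, with no logarithmic gaps. In objective perturbation, no sequence of reports can locate the total loss much more precisely than the free data-independent bound does.
- We explain the role of the sign. Unsigned add/remove losses can always be made publishable, by raising all of them to the worst case. Unsigned replacement losses again force a local simulation.

### 1.1 Related Work

Our starting point is Redberg and Wang (2021), who combine per-instance DP (Wang, 2019) with *ex-post* DP (Ligett et al., 2017). Their example of a harmful disclosure concerns one mechanism and an exact report. Papernot et al. (2018) and Redberg et al. (2023) also release data-dependent privacy bounds, and pay separately for the release. Pan (2023) computes realized losses from the transcript in the local model. We know of no earlier characterization of the mechanisms that can report their own losses.

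Local protocols are equivalent to statistical query algorithms (Kasiviswanathan et al., 2011). Duchi et al. (2018) found their minimax rates, and Bun et al. (2018) showed that they have stronger group privacy than central mechanisms. McGregor et al. (2010) used the product form of transcript likelihoods to prove two-party lower bounds. We reach conclusions of these kinds for a trusted curator who sees all the data and follows no protocol.

Several techniques are borrowed. The simulation uses multiplicative weights (Hardt and Rothblum, 2010) in the manner of Feldman (2017): either a synthetic distribution solves the problem, or it exposes a query on which it is wrong. Here the privacy report supplies that query. The rate bound uses fingerprinting (Bun et al., 2014; Dwork et al., 2015), combined with group privacy as in Steinke and Ullman (2016). Proposition 9 applies a known extreme-point argument (Kairouz et al., 2016; Schmutte and Yoder, 2022; for general graphs, *Privacy Structure and Blackwell Frontier*, 2025).

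## 2 Preliminaries

### 2.1 Symbols and Notation

There are $n\ge2$ individuals. A dataset is $D=(z_1,\dots,z_n)\in(\mathcal Z\cup\{\bot\})^n$, where $\bot$ marks an absent individual. The dataset $D_{-i}$ is $D$ with $z_i$ set to $\bot$. Mechanisms may use the indices, so our lower bounds also cover those that do not.

The domain $\mathcal Z$ is finite, except when it is the unit ball. In that case our lower bounds use a finite subset of it. We write $p_D$ for the density of $\mathcal A(D)$ with respect to a common measure.

For a measure $\mu$ on $\mathcal Z$, let $\mu(f)=\sum_z\mu(z)f(z)$. When $D\sim\mu^n$, we write $P_\mu$ for both the law and the density of $\mathcal A(D)$. The letters $c,C,C_0,C_1$ denote positive universal constants, and $c,C$ may change between uses. Throughout, $0<\epsilon\le1$ and $0\le\eta\le1$.

### 2.2 Self-reporting Mechanisms

The output $o$ always means everything that is published, including any reports.

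**Definition 1** (Signed *ex-post* loss). For $z_i\ne\bot$, let
$$\mathcal L_i(o,D)=\log\frac{p_D(o)}{p_{D_{-i}}(o)}.$$

An attacker who knows the other records adds $\mathcal L_i$ to her log-odds that individual $i$ took part. The *ex-post* pDP loss of Redberg and Wang is $|\mathcal L_i|$, and $\epsilon$-DP means that $|\mathcal L_i|\le\epsilon$ always. Section 3.4 treats reports that omit the sign.

**Definition 2** (Self-reporting). A mechanism $\mathcal A$ is *$(\epsilon,\eta,\rho)$-self-reporting* if there are measurable functions $\tilde\epsilon_i(o,z)\in[-\epsilon,\epsilon]$ with the following property. For every $D$ and every $i$ with $z_i\ne\bot$,
$$|\mathcal L_i(o,D)-\tilde\epsilon_i(o,z_i)|\le\eta$$
with probability at least $1-\rho$, both for $o\sim\mathcal A(D)$ and for $o\sim\mathcal A(D_{-i})$.

The two cases serve individuals inside and outside the dataset. The bound on $\tilde\epsilon_i$ expresses overall privacy. If the losses exceed $\epsilon$ in absolute value with probability at most $\delta$, any report can be clipped to $[-\epsilon,\epsilon]$ at the cost of adding $\delta$ to $\rho$.

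**Example 3** (Two baselines). The transcript of an $\epsilon$-locally private protocol, interactive or not, has density $\prod_iq_i(o,z_i)$ with $q_i(o,z)\le e^\epsilon q_i(o,z')$. Let absent individuals use a default record $z_0$. Then $\mathcal L_i=\log\big(q_i(o,z_i)/q_i(o,z_0)\big)$, so the protocol is $(\epsilon,0,0)$-self-reporting.

A central mechanism with $|\mathcal L_i|\le\eta$ except with probability $\rho$ is $(\epsilon,\eta,\rho)$-self-reporting, with $\tilde\epsilon_i\equiv0$.

**Problem statement.** Can a self-reporting mechanism be substantially more useful than both baselines?

### 2.3 Problem Setting

Records are drawn i.i.d. from an unknown distribution $\mu$, and the analyst's answer is a function of $o$. A *statistical task* specifies the acceptable answers for each $\mu$ in some family. We give sharp bounds for three problems.

- *Mean estimation.* Records lie in the unit ball of $\mathbb R^d$. The risk is the expected Euclidean distance to $\mathbb E_\mu z$.
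- *Linear optimization.* Records and parameters lie in the unit ball, and $\ell(\theta;z)=-\langle\theta,z\rangle$. The risk is the expected excess population loss. Lower bounds here apply to the larger class of convex generalized linear losses.
- *Parity learning.* Under $\mu_s$, a record is $(x,\langle s,x\rangle)$ with $x$ uniform in $\mathbb F_2^d$. The goal is to find $s\in\mathbb F_2^d$.

## 3 The Power of Self-reporting Mechanisms

In Sections 3.1–3.3, $\mathcal A$ is $(\epsilon,\eta,\rho)$-self-reporting. Full proofs are in Appendix A.

### 3.1 Likelihood analysis

Each output $o$ determines $n$ functions on $\mathcal Z$, and through them a reported log-likelihood for every distribution:
$$r_i(z)=e^{\tilde\epsilon_i(o,z)}\in[1/e,e],\qquad \Lambda_\mu(o)=\sum_{i=1}^n\log\mu(r_i).$$
If the report is exact, then $P_\mu/P_\nu=e^{\Lambda_\mu-\Lambda_\nu}$. Our main tool is a version of this identity that tolerates errors.

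**Lemma 4** (Reported and true likelihoods). *Let $\mathrm{TV}(\mu,\nu)\le\Delta$ and $R=e^{\Lambda_\mu-\Lambda_\nu}$. There is a function $\zeta\ge0$ with $\int\zeta\le C_0n\rho\Delta$ such that, at every output,*
$$\min\{1,R^{-1}\}\,P_\mu\le e^{C_0n\eta\Delta}\big(\min\{1,R\}\,P_\nu+\zeta\big).$$

*Proof sketch.* Changing the individuals one at a time could amplify the failure probability $\rho$ exponentially in $n\epsilon\Delta$. We instead move all of them together along the segment from $\nu$ to $\mu$. The function $\Lambda$ is concave on this segment, so its endpoint values control the amplification. ∎

**Theorem 5** (Group privacy). *Suppose that $\mathrm{TV}(\mu,\nu)\le\Delta$ and that $2\mu-\nu$ is a probability distribution. Then every event $S$ satisfies*
$$P_\mu(S)^2\le4e^{G}\big(P_\nu(S)+C_1n\rho\Delta\big),\qquad G=C_1\big(n\eta\Delta+n\epsilon^2\Delta^2\big).$$

Ordinary group privacy gives an exponent of order $n\epsilon\Delta$. In Theorem 5, only the unreported part of the loss is linear in $\Delta$. The reported part is quadratic, as it is in the local model.

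### 3.2 The local simulation

Algorithm 1 never runs $\mathcal A$ on real data. It runs $\mathcal A$ on synthetic data and asks real individuals to evaluate the resulting privacy report.

> **Algorithm 1: Local simulation of $\mathcal A$**
>
> **Input:** Mechanism $\mathcal A$, report functions $\tilde\epsilon_i$, accuracy $\gamma\in(0,1)$.
>
> Set $\tau=\gamma/(70n)$, $T=\lceil6\log|\mathcal Z|/(\gamma\tau^2)\rceil$ and $M=\lceil C\log(nT/\gamma)/(\epsilon\tau)^2\rceil$. Let $\nu_1$ be uniform on $\mathcal Z$.
>
> For $t=1,\dots,T$:
> 1. Draw $o_t\sim P_{\nu_t}$, and set $\phi_i(z)=e^{\tilde\epsilon_i(o_t,z)-1}$ for $i=1,\dots,n$.
> 2. For each $i$, collect $\phi_i(z)+\mathrm{Lap}(1/\epsilon)$ from $M$ new individuals. Let $a_i$ be the average.
> 3. If $|a_i-\nu_t(\phi_i)|>2\tau$ for some $i$, take the first such $i$ and let $s$ be the sign of $a_i-\nu_t(\phi_i)$. Set $\nu_{t+1}\propto\nu_te^{s\tau\phi_i}$. Otherwise set $\nu_{t+1}=\nu_t$.
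>
> **Output:** $o_t$ for a uniformly random $t\in\{1,\dots,T\}$.

**Theorem 6** (Self-reporting mechanisms are local). *Let $2\le|\mathcal Z|<\infty$. Algorithm 1 is $\epsilon$-locally private and uses $nTM=\tilde O\big(n^5\log|\mathcal Z|/(\epsilon^2\gamma^5)\big)$ individuals, each of whom speaks once. For every $\mu$, its output law $Q_\mu$ on i.i.d. records from $\mu$ satisfies*
$$Q_\mu(S)\le e^{C_0n\eta}\big(P_\mu(S)+C_0n\rho\big)+\gamma\qquad\text{for all events }S.$$
*In particular, $\mathrm{TV}(Q_\mu,P_\mu)\le\gamma+O(n\eta+n\rho)$.*

**A characterization of the local model.** By Example 3 and Theorem 6, exactly self-reporting mechanisms and local protocols solve the same statistical tasks. Their sample sizes are polynomially related, up to the dependence on $\log|\mathcal Z|$. This remains true when $\eta,\rho=o(1/n)$.

**Larger report errors.** Suppose that $\mathcal A$ solves a task with failure probability $\beta$, and that no local protocol of the above size, with $\gamma=1/6$, solves it with failure probability $1/3$. Then
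$$\eta\ge\frac1{C_0n}\log\frac1{6(\beta+C_0n\rho)}.$$
Appendix A.2 shows that the factor $e^{C_0n\eta}$ in Theorem 6 cannot be replaced by $e^{n\eta/32}$.

### 3.3 The optimal error

For estimation, polynomial overheads matter. The next theorem has none.

**Theorem 7** (Minimax rate). *Let $0\le\rho\le n^{-3}$ and $\kappa=\min\{d,\log(1/\rho)\}$. Over all $(\epsilon,\eta,\rho)$-self-reporting mechanisms, the minimax risks of mean estimation and of linear optimization are both*
$$\Theta\left(\frac1{\sqrt n}+\min\left\{1,\ \frac{\sqrt d}{\epsilon\sqrt n},\ \frac{\sqrt{d\kappa}}{n\eta}\right\}\right),$$
*where $1/0=\infty$.*

*Proof sketch.* The baselines give the upper bound. For the lower bound, we support the data distribution on the origin and on $m\approx\sqrt{d/\kappa}$ secret vectors, each of mass $\Delta$. By Theorem 5, the output cannot be traced to a secret vector while $n\eta\Delta+n\epsilon^2\Delta^2\ll\kappa$. An output with risk much smaller than $m\Delta$ can be traced. ∎

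**The price of precision.** The last two terms in the minimum are the local rate at privacy $\epsilon$ and the central rate at privacy $(\eta,\rho)$. Once a mechanism beats the local rate by a large enough constant, its budget $\epsilon$ no longer helps it. Reporting losses to within 1% of the budget then costs as much, up to universal constants, as spending only 1% of the budget.

The same dichotomy holds for a task that is exponentially hard in the local model.

**Theorem 8** (Parities). *Let $n\le2^{d/4}/9$. If $\mathcal A$ finds $s$ with probability at least $1/2$ under every $\mu_s$, then*
$$e^{-C_0n\eta}\le2e\big(2^{1-d/2}+C_0n\rho\big).$$

For $\rho=0$ and large $d$, this gives $n=\Omega(d/\eta)$. The generic $\eta$-DP learner of Kasiviswanathan et al. (2011) uses $O(d/\eta)$ records, so the bound is tight.

### 3.4 Reports without a sign

For unsigned add/remove losses, accuracy can be achieved in a degenerate way.

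**Proposition 9** (Equalizing the losses). *Every $\epsilon$-DP mechanism on a finite domain is a post-processing of an $\epsilon$-DP mechanism for which $|\mathcal L_i(o,D)|=\epsilon$ for all $o$, $D$ and $i$.*

The constant report "$\epsilon$" is then exact, because every individual suffers the worst case. This is why Definition 2 keeps the sign. The device fails if an individual may also compare her record with another that she might have submitted.

**Theorem 10** (Unsigned replacement losses). *Let $\mathcal A$ have positive densities. Suppose there are functions $a_i$ such that, for every $o$ and all $D,D'\in\mathcal Z^n$ differing only in record $i$,*
$$\left|\log\frac{p_D(o)}{p_{D'}(o)}\right|\le\epsilon\qquad\text{and}\qquad\left|\,\Big|\log\frac{p_D(o)}{p_{D'}(o)}\Big|-a_i(o,z_i,z_i')\right|\le\eta.$$
*Then an $\epsilon$-locally private protocol, of the size given in Theorem 6 up to a constant factor, satisfies $Q_\mu(S)\le e^{6n\eta}P_\mu(S)+\gamma$ for all $\mu$ and $S$.*

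## 4 Case Study: Objective Perturbation

Consider unconstrained objective perturbation with $\ell(\theta;z)=-\langle\theta,z\rangle$, records in the unit ball, regularization $\lambda>0$ and noise $b\sim\mathcal N(0,\sigma^2I_d)$. It releases $\hat\theta^P=(\sum_iz_i-b)/\lambda$. The data-independent bound of Redberg and Wang says that, with probability $1-\rho$, the absolute loss is at most
$$\frac1{2\sigma^2}+\frac{\sqrt{2\log(2/\rho)}}{\sigma}.\tag{1}$$

**Corollary 11** (Reports on reports do not converge). *Let $\sigma\ge1$, $n\ge C(\sigma^2+\sigma\sqrt d)$ and $e^{-d}\le\rho\le n^{-3}$. Every $(\epsilon,\eta,\rho)$-self-reporting mechanism whose output includes $\hat\theta^P$ has*
$$\eta\ge c\sqrt{\log(1/\rho)}/\sigma.$$

The mechanism may add any number of adaptively chosen reports, provided that the total budget stays at most $1$. The worst-case error about the total signed loss remains a constant fraction of (1). This is consistent with the data-dependent report of Redberg and Wang, whose accuracy guarantee concerns the loss of $\hat\theta^P$ alone.

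## 5 Conclusion

A curator who publishes exact realized losses has, up to polynomial factors, only the statistical power of a local protocol. With approximate reports, the better of the two baselines is optimal for mean estimation and linear optimization. These results support the choice made by Redberg and Wang to cover the cost of a report by an upper bound.

Our simulation assumes i.i.d. records, and its running time is polynomial in $|\mathcal Z|$. We do not know whether the factor $\log|\mathcal Z|$ in its sample size is necessary. We also leave open whether, for $\eta\gg1/n$, some task benefits from self-reporting beyond what a local protocol and an $O(\eta)$-DP curator can do together.

## Appendix A: Omitted Proofs

### A.1 Proofs for the likelihood analysis

**Proof of Lemma 4.** Fix $i$ and $D\in\mathcal Z^n$. Let $B$ be the set of outputs at which $p_D$ does not lie between $e^{-\eta}r_i(z_i)p_{D_{-i}}$ and $e^{\eta}r_i(z_i)p_{D_{-i}}$. Put $\xi_{i,D}=\mathbf 1_B\,(p_D+e\,p_{D_{-i}})$. By Definition 2, $\int\xi_{i,D}\le4\rho$. Checking outputs in and out of $B$ separately gives
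$$|p_D-r_i(z_i)p_{D_{-i}}|\le5\eta\,p_{D_{-i}}+\xi_{i,D},\qquad p_{D_{-i}}\le e^2p_D+\xi_{i,D}.\tag{2}$$

Let $\pi=\mu-\nu$ and $\mu_t=\nu+t\pi$ for $t\in[0,1]$. Write $P_t=P_{\mu_t}$ and $\Lambda_t=\Lambda_{\mu_t}$. Both are smooth in $t$ at each output.

Fix $t$ and $i$. Set $z_i=z$ and draw the other records from $\mu_t$. Let $p(z)$, $q$ and $\xi(z)$ be the resulting averages of $p_D$, $p_{D_{-i}}$ and $\xi_{i,D}$, and put $g(z)=p(z)-r_i(z)q$. Then $P_t=\mu_t(p)$, and (2) gives
$$|g(z)|\le5\eta q+\xi(z),\qquad q\le e^2P_t+\mu_t(\xi).\tag{3}$$

By the product rule, individual $i$ contributes $\pi(p)$ to $\dot P_t$. Her contribution to $\dot\Lambda_t$ is $\pi(r_i)/\mu_t(r_i)$. In her contribution to $\dot P_t-\dot\Lambda_tP_t$, the terms $\pi(r_i)q$ cancel:
$$\pi(p)-\frac{\pi(r_i)}{\mu_t(r_i)}\mu_t(p)=\pi(g)-\frac{\pi(r_i)}{\mu_t(r_i)}\mu_t(g).$$
The measure $|\pi|$ has mass at most $2\Delta$, and $|\pi(r_i)|/\mu_t(r_i)\le2e^2\Delta$. By (3), the right side is at most
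$$C\eta\Delta P_t+|\pi|(\xi)+C\Delta\mu_t(\xi).$$
The last two terms integrate over outputs to at most $C\rho\Delta$. Summing over $i$, we obtain
$$\dot P_t-\dot\Lambda_tP_t\le KP_t+\zeta_t,\qquad K=C_0n\eta\Delta,\quad\zeta_t\ge0,\quad\int\zeta_t\le C_0n\rho\Delta.$$

Grönwall's inequality for $e^{-\Lambda_t}P_t$ now gives
$$e^{-\Lambda_1}P_1\le e^K\Big(e^{-\Lambda_0}P_0+\int_0^1e^{-\Lambda_t}\zeta_t\,dt\Big).$$
The function $\Lambda_t$ is a sum of logarithms of affine functions of $t$. It is therefore concave, and $\Lambda_t\ge\min\{\Lambda_0,\Lambda_1\}$. Multiply by $e^{\min\{\Lambda_0,\Lambda_1\}}$ and take $\zeta=\int_0^1\zeta_t\,dt$. ∎

**Proof of Theorem 5.** Let $\mu^+=2\mu-\nu$, so that $\mathrm{TV}(\mu,\mu^+)\le\Delta$. The numbers $\nu(r_i)$, $\mu(r_i)$ and $\mu^+(r_i)$ form an arithmetic progression in $[1/e,e]$. Its step has size at most $(e^\epsilon-e^{-\epsilon})\Delta\le2.36\,\epsilon\Delta$. The second derivative of $\log$ is at least $-e^2$ on this interval, so
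$$\Lambda_{\mu^+}-\Lambda_\mu\ge\Lambda_\mu-\Lambda_\nu-W,\qquad W=42n\epsilon^2\Delta^2.\tag{4}$$

Let $K=C_0n\eta\Delta$ and $\delta\in(0,1]$. Put $u=K+W+\log(1/\delta)$ and $E=\{\Lambda_\mu-\Lambda_\nu>u\}$. On $E$, inequality (4) gives $e^{\Lambda_\mu-\Lambda_{\mu^+}}\le e^{-K}\delta\le1$. Integrating Lemma 4 for the pair $(\mu,\mu^+)$ over $E$ yields
$$P_\mu(E)\le\delta+e^KC_0n\rho\Delta.$$
Integrating Lemma 4 for the pair $(\mu,\nu)$ over $S\setminus E$ yields
$$P_\mu(S\setminus E)\le e^{K+u}\big(P_\nu(S)+C_0n\rho\Delta\big).$$
Hence $P_\mu(S)\le\delta+\delta^{-1}e^{2K+W}\big(P_\nu(S)+2C_0n\rho\Delta\big)$. If $P_\mu(S)>0$, take $\delta=P_\mu(S)/2$. The theorem follows with $C_1=\max\{2C_0,42\}$. ∎

### A.2 Proofs for the local simulation

**Proof of Theorem 6.** Each $\phi_i$ takes values in $[e^{-2},1]$, so each message is $\epsilon$-DP. Let $\mathcal E$ be the event that all $nT$ averages $a_i$ are within $\tau$ of the corresponding $\mu(\phi_i)$. Each query uses new individuals. Bernstein's inequality and a union bound therefore give $\Pr[\mathcal E]\ge1-\gamma/3$.

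On $\mathcal E$, a round that updates has $s\big(\mu(\phi_i)-\nu_t(\phi_i)\big)>\tau$. By Hoeffding's lemma,
$$\mathrm{KL}(\mu\|\nu_t)-\mathrm{KL}(\mu\|\nu_{t+1})=s\tau\mu(\phi_i)-\log\nu_t(e^{s\tau\phi_i})\ge\tau^2-\tau^2/8.$$
Since $\mathrm{KL}(\mu\|\nu_1)\le\log|\mathcal Z|$, at most $2\log|\mathcal Z|/\tau^2\le\gamma T/3$ rounds update.

For a distribution $\nu$, let $H_\nu$ be the set of outputs whose queries satisfy $|\mu(\phi_i)-\nu(\phi_i)|\le3\tau$ for all $i$. On $\mathcal E$, every round with $o_t\notin H_{\nu_t}$ updates. So for the selected round,
$$\Pr[o_t\notin H_{\nu_t}]\le2\gamma/3.\tag{5}$$

On $H_\nu$ we have $|\Lambda_\mu-\Lambda_\nu|\le3e^2n\tau\le\gamma/3$. Apply Lemma 4 to the pair $(\nu,\mu)$ with $\Delta=1$. This gives
$$P_\nu(S\cap H_\nu)-\gamma/3\le e^{-\gamma/3}P_\nu(S\cap H_\nu)\le e^{C_0n\eta}\big(P_\mu(S)+C_0n\rho\big).\tag{6}$$
Given the selected index $t$ and the distribution $\nu_t$, the output $o_t$ has law $P_{\nu_t}$. Averaging (6) and adding (5) proves the bound on $Q_\mu(S)$. The total variation bound follows when $n\eta\le1$, and it is trivial otherwise. ∎

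**Tightness of the exponent.** Let $\upsilon$ be uniform on $\mathbb F_2^d\times\mathbb F_2$. The task is to distinguish $\upsilon$ from the family $\{\mu_s\}$. Take $n\ge16d$, with $n$ polynomial in $d$.

Count the mistakes of the best-fitting parity, add $\mathrm{Lap}(1/\eta)$ noise, and compare the result with $n/8$. This mechanism is $\eta$-DP, so it is $(\epsilon,\eta,0)$-self-reporting. Under $\mu_s$ the count is $0$. Under $\upsilon$ it is at least $n/4$, except with probability $2^de^{-n/8}\le e^{-n/16}$. The test therefore fails with probability at most $2e^{-n\eta/16}$.

Now consider a local protocol on $N$ individuals, with transcript densities $P'$. It is $(\epsilon,0,0)$-self-reporting. For uniform $s$, Parseval's identity gives $\mathbb E_s|\mu_s(r_i)-\upsilon(r_i)|\le e\,2^{-d/2}$. Lemma 4 and Jensen's inequality then give
$$\mathbb E_sP'_{\mu_s}\ge\exp(-e^2N2^{-d/2})\,P'_\upsilon.$$
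Failure probability $1/3$ thus requires $N=\Omega(2^{d/2})$. A polynomial-size simulation with factor $e^{n\eta/32}$ would contradict this once $n\eta$ and $d$ are large enough.

### A.3 Proofs for the optimal error

**Proof of Theorem 7.** Suppose that $\hat w$ estimates the mean $w$. Then $\hat\theta=\hat w/\|\hat w\|$, with $0/0=0$, has excess loss $\|w\|-\langle\hat\theta,w\rangle\le2\|\hat w-w\|$. It therefore suffices to prove the upper bound for estimation and the lower bound for optimization. Let $\alpha$ denote the minimum in the statement.

*Upper bound.* The estimate $0$ has risk at most $1$. Duchi et al. (2018) give, for $\epsilon\le1$, an unbiased $\epsilon$-DP local randomizer on the unit ball with second moment $O(d/\epsilon^2)$. Averaging its messages gives risk $O(\sqrt d/(\epsilon\sqrt n))$.

For the last term, release $\sum_iz_i+b$, report zero, and estimate the mean by dividing by $n$. If $b$ has density proportional to $e^{-\eta\|b\|}$, then $|\mathcal L_i|\le\eta$ and $\mathbb E\|b\|=d/\eta$. If $b\sim\mathcal N(0,\sigma^2I_d)$, then $\mathcal L_i$ is Gaussian with mean $\pm\|z_i\|^2/(2\sigma^2)$ and variance $\|z_i\|^2/\sigma^2$. With $\sigma=C\sqrt{\log(1/\rho)}/\eta$, we have $|\mathcal L_i|\le\eta$ except with probability $\rho$. The better of these two mechanisms has risk $O\big(1/\sqrt n+\sqrt{d\kappa}/(n\eta)\big)$.

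*Lower bound: preliminaries.* Let $\mu_\pm$ be the distributions on $\{\pm e_1\}$ with means $\pm\Delta e_1$, and let $S=\{\hat\theta_1>0\}$. The worst-case risk is at least
$$\Delta\max\{1-P_{\mu_+}(S),\ P_{\mu_-}(S)\}.\tag{7}$$
With $\Delta=c/\sqrt n$, Pinsker's inequality gives $\mathrm{TV}(\mu_+^n,\mu_-^n)\le1/2$, so the risk is $\Omega(1/\sqrt n)$.

It remains to prove a bound of $\Omega(\alpha)$. Fix large universal constants $n_0$ and $d_0$. We may assume that $n\ge n_0$, since otherwise the previous bound suffices. In particular, $\kappa\ge1$.

*Lower bound for $d<d_0$.* Take $\Delta=c\alpha/d_0$, with $c$ small enough that $\Delta\le1/3$ and that $G\le1$ in Theorem 5. Then $2\mu_+-\mu_-$ is a distribution. If $P_{\mu_+}(S)\ge1/2$, Theorem 5 gives $P_{\mu_-}(S)\ge1/(16e)-C_1n^{-2}\ge1/50$. In either case (7) is $\Omega(\alpha)$.

*Lower bound for $d\ge d_0$.* For a small constant $c\le1/2$, set
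$$m=\min\Big\{n,\ \big\lceil\sqrt{d/\kappa}/34\big\rceil\Big\},\qquad\Delta=c\alpha/m.$$
If $m=n$, then $n\eta\Delta+n\epsilon^2\Delta^2\le2c$. Otherwise $\Delta\le34c\alpha\sqrt{\kappa/d}$, so $n\eta\Delta\le34c\kappa$ and $n\epsilon^2\Delta^2\le(34c)^2\kappa$. We choose $c$ so that $G\le\kappa/600$ in both cases.

Draw $v$ uniformly from $[-1,1]^d$. Given $v$, draw $y_1,\dots,y_m\in\{\pm1\}^d$ independently, each with independent coordinates and mean $v$. Let $\bar y$ be their average. The data distribution is
$$\mu=(1-m\Delta)\,\delta_0+\Delta\sum_{j=1}^m\delta_{y_j/\sqrt d}.$$
We have $\mathbb E\|\bar y\|\ge\mathbb E\|v\|\ge\mathbb E\|v\|_1/\sqrt d=\sqrt d/2$. The average risk is therefore
$$\frac{c\alpha}{\sqrt d}\,\mathbb E\big[\|\bar y\|-\langle\hat\theta,\bar y\rangle\big]\ge c\alpha\Big(\frac12-\frac{\mathbb E\langle\hat\theta,\bar y\rangle}{\sqrt d}\Big).\tag{8}$$
Laplace's rule of succession gives $\mathbb E[v\mid y_1,\dots,y_m]=m\bar y/(m+2)$. The output is independent of $v$ given the $y_j$, so
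$$\mathbb E\langle\hat\theta,\bar y\rangle=\frac{m+2}{2m}\sum_{j=1}^m\mathbb E\langle\hat\theta,y_j-v\rangle.\tag{9}$$

Let $S_j=\{o:\langle\hat\theta,y_j-v\rangle>\sqrt d/(12m)\}$ and $\beta_j=\mathbb E\,P_\mu(S_j)$. Obtain $\nu_j$ from $\mu$ by moving mass $\Delta$ from $y_j/\sqrt d$ to the origin. Since $m\Delta\le1/2$, the measure $2\mu-\nu_j$ is a distribution.

When the data come from $\nu_j$, the output is independent of $y_j$ given $v$. Hoeffding's inequality gives $\mathbb E\,P_{\nu_j}(S_j)\le e^{-d/(288m^2)}$. Apply Theorem 5 for each fixed $(v,y_1,\dots,y_m)$, and then Jensen's inequality. Since $m^2\Delta\le n$, we get
$$m^2\beta_j^2\le4e^{\kappa/600}\big(m^2e^{-d/(288m^2)}+C_1n^2\rho\big).$$

If $m=1$, the first term in parentheses is $e^{-d/288}$. If $m\ge2$, then $\kappa<d$, so $\kappa=\log(1/\rho)$. In that case $m\le\sqrt{d/\kappa}/17$, so the first term is at most $n^2\rho$. Using $\kappa\le d$ and $e^{\kappa/600}\rho\le\rho^{0.99}$, we conclude that
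$$m^2\beta_j^2\le4e^{d/600-d/288}+4(1+C_1)n^2\rho^{0.99}.$$
Because $\rho\le n^{-3}$, this is at most $1/24^2$ when $d_0$ and $n_0$ are large enough.

Finally, $\|y_j-v\|\le2\sqrt d$, so
$$\mathbb E\langle\hat\theta,y_j-v\rangle\le\frac{\sqrt d}{12m}+2\sqrt d\,\beta_j\le\frac{\sqrt d}{6m}.$$
By (9), $\mathbb E\langle\hat\theta,\bar y\rangle\le\sqrt d/4$. By (8), the risk is at least $c\alpha/4$. ∎

**Proof of Theorem 8.** Let $k=\lfloor d/2\rfloor$, and let $F:\mathbb F_2^k\to\mathbb F_2^d$ be a uniformly random affine map. Let $\nu_{s,F}$ be the law of $(x,\langle s,x\rangle)$ when $x=F(u)$ and $u$ is uniform.

The points $F(u)$ are uniform and pairwise independent. For fixed $s$ and $o$, it follows that $\mathbb E_F|\nu_{s,F}(r_i)-\mu_s(r_i)|\le e\,2^{-k/2}$. Hence
$$\mathbb E_F|\Lambda_{\nu_{s,F}}-\Lambda_{\mu_s}|\le e^2n2^{-k/2}\le1.$$
Apply Lemma 4 with $\Delta=1$, average over $F$ using Jensen's inequality, and integrate over the outputs whose answer $\hat s$ equals $s$. This gives
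$$e^{-1}P_{\mu_s}(\hat s=s)\le e^{C_0n\eta}\big(\mathbb E_FP_{\nu_{s,F}}(\hat s=s)+C_0n\rho\big).$$
For fixed $F$, the distribution $\nu_{s,F}$ depends on $s$ only through $k+1$ linear forms. The average of $P_{\nu_{s,F}}(\hat s=s)$ over uniform $s$ is therefore at most $2^{k+1-d}\le2^{1-d/2}$. Averaging the display over $s$ finishes the proof. ∎

**Proof of Corollary 11.** Let $n'=\lceil C'(\sigma^2+\sigma\sqrt d)\rceil$ for a large constant $C'$. The hypotheses give $d\ge3\log n$. If $C$ is large enough in terms of $C'$, then $n'\le n$ and $n'\le3C'\sigma^2\sqrt d\le\sigma^2d$.

Keep all but $n'$ individuals absent. The restricted mechanism is still $(\epsilon,\eta,\rho)$-self-reporting, and $\rho\le(n')^{-3}$. The mean estimate $\lambda\hat\theta^P/n'$ has risk at most $1/\sqrt{n'}+\sigma\sqrt d/n'\le2\sigma\sqrt d/n'$. Theorem 7 gives
$$\frac{2\sigma\sqrt d}{n'}\ge c\min\left\{1,\ \sqrt{\frac d{n'}},\ \frac{\sqrt{d\log(1/\rho)}}{n'\eta}\right\}.$$
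The left side is at most $2/C'$, and also at most $2\sqrt{d/(C'n')}$. For large $C'$, the third term must therefore be the minimum. Rearranging proves the claim. ∎

### A.4 Proofs for reports without a sign

**Proof of Proposition 9.** Join each dataset $D$ to each $D_{-i}\ne D$. The resulting graph is finite and connected. It is bipartite, with sides given by the parity of the number of individuals present.

Let $\mathcal K$ be the cone of nonnegative functions $f$ on datasets such that $f(D)\le e^\epsilon f(D')$ for all adjacent $D,D'$. It is pointed and polyhedral, so it is generated by finitely many extreme rays $f_1,\dots,f_J$. By connectivity, each of them is strictly positive.

Fix an extreme ray $f$. Call an edge *tight* if $\log f$ changes by exactly $\pm\epsilon$ across it. The tight edges connect all datasets. Otherwise we could multiply $f$ by $1\pm t$ on one component, for small $t>0$, and write $f$ as the midpoint of two elements of $\mathcal K$ not proportional to it.

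The endpoints of any edge are thus joined by a tight path, which has odd length because the graph is bipartite. So $\log f$ changes across the edge by an odd multiple of $\epsilon$. Since $f\in\mathcal K$, the change is $\pm\epsilon$.

For almost every $o$, the function $D\mapsto p_D(o)$ lies in $\mathcal K$. Write it as $\sum_jc_j(o)f_j(D)$ with $c_j(o)\ge0$, taking the coefficient vector of least Euclidean norm to ensure measurability. Output $(o,j)$ with density $c_j(o)f_j(D)$. Every loss of this mechanism is $\pm\epsilon$, and discarding $j$ recovers $\mathcal A$. ∎

**Proof of Theorem 10.** Write $D^{i\to z}$ for $D$ with record $i$ replaced by $z$. Fix a public reference dataset $D_0\in\mathcal Z^n$, and define
$$h_i(o,z)=\log\frac{p_{D_0^{i\to z}}(o)}{p_{D_0}(o)}\in[-\epsilon,\epsilon].$$
Fix $o$, $i$ and $D$. Put $h=h_i(o,\cdot)$ and $f(z)=\log p_{D^{i\to z}}(o)$. Both $|f(z)-f(z')|$ and $|h(z)-h(z')|$ are within $\eta$ of $a_i(o,z,z')$, so they are within $2\eta$ of each other.

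Let $z_-$ minimize $h$ and let $z_+$ maximize it. Choose $s\in\{\pm1\}$ so that $g=sf$ satisfies $g(z_+)\ge g(z_-)$. For every $z$,
$$g(z)-g(z_-)\le h(z)-h(z_-)+2\eta,$$
$$g(z)-g(z_-)=[g(z_+)-g(z_-)]-[g(z_+)-g(z)]\ge h(z)-h(z_-)-4\eta.$$
Thus the values of $f-sh$ lie in an interval of length $6\eta$, and
$$\nu(e^f)\le e^{6\eta}\,\mu(e^f)\,\max_\pm\frac{\nu(e^{\pm h_i})}{\mu(e^{\pm h_i})}.$$
The last factor does not depend on the other records, so the inequality survives averaging over them. Switching the individuals from $\nu$ to $\mu$ one at a time gives
$$P_\nu\le e^{6n\eta}P_\mu\prod_{i=1}^n\max_\pm\frac{\nu(e^{\pm h_i})}{\mu(e^{\pm h_i})}.$$

Run Algorithm 1 with the $2n$ queries $e^{\pm h_i(o_t,\cdot)-1}$ in each round, and define $H_\nu$ using these queries. On $H_\nu$, the product above is at most $e^{3e^2n\tau}\le e^{\gamma/3}$. So (6) holds with right side $e^{6n\eta}P_\mu(S)$. The rest of the proof of Theorem 6 is unchanged. ∎
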